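\documentclass[journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pa}{\mathit{Pa}}
\newcommand{\Fa}{\mathit{Fa}}
\newcommand{\An}{\mathit{An}}
\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}

\begin{document}

\title{Certifying Priors in Causal Structure Learning: An Exact Characterization via Quasi-Circle Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Edge priors guide causal structure learning (CSL), but a wrong prior can distort the learned Bayesian network far from the edge it names. Chen et al.\ showed that order-reversed priors produce quasi-circles, and proposed to suspect every prior on a quasi-circle of length 3. This test can both miss errors and reject correct priors. We determine the exact trace of a prior error, for any acyclic set of priors and any local optimum of a locally consistent score. It is described by a structure that we call a quasi-circle chain. Every order-reversed prior points to the end of a chain, even when some variables are hidden. Without hidden variables, chains divide the nodes into two classes. In the first class, the parents supported by the score are exactly the true parents. In the second, all of them are wrong for some true graph that yields the same output. This gives a sound and complete polynomial-time certificate for priors. We also prove that $s$ spurious edges supported by the score create at least $s$ new quasi-circles of length 3, which is sharp, and we characterize the prior sets that force them. Finally, although it is easy to decide whether a given prior can be wrong, it is NP-complete to decide whether it can be order-reversed.
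\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{ausal} structure learning (CSL) recovers a directed acyclic graph (DAG) from observations. Practitioners often require the graph to contain certain edges, called priors, which come from experts, databases or language models. When a required edge is wrong, the learner has to rearrange other edges to fit the data. The rearrangement is harmful, but it also leaves evidence of the error.

Chen, Ban, Wang, Lyu and Chen \cite{chen} located such evidence in the \emph{quasi-circle}, a pair of directed paths that share only their two ends. Their main result has two parts. A prior that reverses a true edge lies on a quasi-circle of length 3 if one of its ends has a correctly learned parent \cite[Lemma 1]{chen}. A prior that reverses a longer true path produces a quasi-circle of some length, which contains either the prior or an edge of that path \cite[Lemma 2]{chen}.

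However, these statements have no converse, and they do not show that any particular prior is correct. A true graph may contain many quasi-circles, and a wrong prior may lie on none. The natural question is therefore open: \emph{given the learned graph, exactly which priors can be wrong?}

This paper answers the question in the same setting of faithfulness, sufficient data and a locally consistent score. Any number of priors may be wrong, and the learner need only reach a local optimum. We first discard the priors whose deletion would raise the score, all of which are wrong, and call the remaining graph the \emph{core}. The results are as follows.
\begin{itemize}
\item Every order-reversed prior points to the end of a \emph{quasi-circle chain} of the core. Chains define a set of \emph{exposed} nodes, and every other node has exactly its true parents in the core (Theorem~\ref{thm:nec}).
\item Conversely, the edges into any exposed node can all be wrong at once (Theorem~\ref{thm:suf}). Hence no sound rule using the same information can certify more priors.
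\item A core with $s$ spurious edges has at least $s$ more quasi-circles of length 3 than the true graph. We determine exactly when the priors make such an increase unavoidable (Theorem~\ref{thm:count}). Stronger forms of both lemmas of \cite{chen} follow (Corollary~\ref{cor:chen}).
\item Deciding whether a given prior can be order-reversed is NP-complete (Theorem~\ref{thm:np}).
\end{itemize}

Section~\ref{sec:mot} discusses earlier work, and Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:method} proves the four theorems. Section~\ref{sec:alg} turns them into a certification algorithm. Section~\ref{sec:ex} gives examples and open problems, and Section~\ref{sec:con} concludes.

\section{Motivation}
\label{sec:mot}

\subsection{Score-Based and Order-Based Learning}

Each ordering of the variables determines a minimal independence map (I-map) of the true graph \cite{pearl}. Matzkevich and Abramson \cite{ma} proposed algorithms that compute it by arc reversals, and Pe\~na \cite{pena} corrected them. Chickering \cite{chick} proved that every I-map arises from the true graph by edge additions and covered edge reversals. This theorem underlies the consistency of greedy equivalence search (GES) and of greedy searches over orderings \cite{solus,lam}. These works compute the I-map from the true graph, or keep searching until the true equivalence class is reached. Our question concerns a single I-map at which a search has stopped.

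\subsection{Learning with Unreliable Priors}

Priors enter CSL as hard constraints \cite{campos} or through the score \cite{castelo}. Their reliability can be estimated together with the graph \cite{amir,shan}. Ejaz and Bareinboim \cite{ejaz} and Hiremath \emph{et al.}\ \cite{g2g} use priors only to guide the search, so that errors do not destroy consistency. Wang \emph{et al.}\ \cite{wang} separate true from false priors by regression, under an independence assumption that links the priors to the true graph. Sundararaman \emph{et al.}\ \cite{sund} analyze how one wrongly forbidden edge is suppressed in continuous optimization. For the graphical trace of a wrong hard constraint, the two lemmas of \cite{chen} are the strongest results known to us.

\subsection{From Warning Signs to Certificates}

A certificate must hold for every true graph that could have produced the output. Complete descriptions of this kind are known for other inputs: a Markov equivalence class with correct background knowledge \cite{meek}, the marginal independencies \cite{textor}, and the independencies of bounded order \cite{wien}. We are not aware of one for a minimal I-map, whose possible true graphs need not share a skeleton or v-structures. Our method follows the ordering node by node, and records the components formed by ancestors that have not yet appeared. The bookkeeping is modeled on the path description of fill-in for vertex elimination \cite{rtl}. Here the underlying moral graph grows as we proceed, so components can merge as well as split.

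\section{Preliminary}
\label{sec:pre}

This section states the learning model, the standard facts that we use, and the types of priors.

\subsection{Background}

\textbf{Bayesian Network.} The true DAG $G_0$ has a node set $V$ of size $n$. The data distribution is Markov and faithful to $G_0$, so conditional independence, written $\ind$, coincides with d-separation in $G_0$. All variables are observed unless stated otherwise.

\textbf{Score.} As in \cite{chen}, the data are sufficient for the score to be \emph{locally consistent} \cite{chick}. That is, adding an edge $u\to v$ to a DAG lowers the score if $u$ and $v$ are independent given the current parents of $v$, and raises it otherwise.

\textbf{Definition (Learned Graph):} Let $P$ be an acyclic set of priors, where the prior $(y,x)$ is the edge $y\to x$. A DAG $G_1\supseteq P$ is a \emph{learned graph} if its score cannot be raised by adding one edge that keeps it acyclic, or by deleting one edge outside $P$.

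This includes every output of hill climbing under the hard constraints $P$, and every constrained global optimum.

\subsection{Terminology}

We write $\Pa^G(v)$ for the parents of $v$ in $G$, and $\Fa^G(v)=\Pa^G(v)\cup\{v\}$ for its \emph{family}. The set $\An^G(W)$ consists of $W$ and its ancestors. A \emph{triangle} is a set of three pairwise adjacent nodes. In a DAG this is the same as a quasi-circle of length 3. Its last node is its \emph{sink}, and $\tau(G)$ denotes the number of triangles in $G$.

An edge $v\to w$ of $G$ is \emph{covered} if $\Pa^G(w)=\Fa^G(v)$. A DAG is an \emph{I-map} of $G$ if all its d-separations hold in $G$. It is \emph{minimal} if no proper subgraph is an I-map. Two DAGs are \emph{equivalent} if they have the same d-separations. For a linear order $<$ on $V$, the DAG $G_<$ contains $u\to v$ exactly when $u<v$ and $u,v$ are d-connected in $G$ given the other predecessors of $v$. We use three published facts.

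\begin{itemize}
\item[\textbf{F1}] \cite{pearl,cm} D-separation satisfies the graphoid axioms and composition. A set $Z$ of predecessors of $v$ d-separates $v$ in $G$ from its remaining predecessors if and only if $Z\supseteq\Pa^{G_<}(v)$. A DAG with topological order $<$ is an I-map of $G$ if and only if it contains $G_<$.
\item[\textbf{F2}] \cite{laur} The \emph{moral graph} of an ancestral set $A$ joins two nodes of $A$ when both lie in $\Fa^G(c)$ for some $c\in A$. A set $Z$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of $\An^G(Z\cup\{u,v\})$.
\item[\textbf{F3}] \cite[Lemma 2, Theorem 4]{chick} Reversing a covered edge gives an equivalent DAG. Every I-map of $G$ is obtained from $G$ by a finite sequence of covered edge reversals and edge additions, each of which yields a DAG.
\end{itemize}

By F1, a minimal I-map of $G$ equals $G_<$ for each of its own topological orders. The definition of $G_<$ also gives the following observation.
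\begin{itemize}
\item[\textbf{O}] If a collider-free path in $G$ has all its interior nodes later than both ends, then its ends are adjacent in $G_<$. In particular, nodes adjacent in $G$ are adjacent in $G_<$.
\end{itemize}

\subsection{Classification of Priors}

A prior $(y,x)$ is \emph{correct} if it is an edge of $G_0$, and \emph{erroneous} otherwise. We use the four types of error of \cite{chen}. The prior is \emph{order-reversed} if $x$ is an ancestor of $y$ in $G_0$. It is then \emph{reversed direct} if $x$ is a parent of $y$, and \emph{reversed indirect} if not. Any other error is \emph{indirect} if $y$ is an ancestor of $x$, and \emph{irrelevant} if not. These types refer to the unknown graph. The next distinction is observable.

\textbf{Definition (Idle Prior and Core):} A prior is \emph{idle} in a learned graph $G_1$ if deleting it alone would raise the score. The \emph{core} $M$ is $G_1$ with all idle priors deleted.

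From now on, $\Pa$ and $\Fa$ without a superscript refer to $M$.

\section{Method}
\label{sec:method}

This section defines quasi-circle chains and shows that they are the exact trace of prior errors. It then counts triangles, and ends with the hardness of recognizing the type of an error.

\subsection{Quasi-circle Chain}

\textbf{Definition (Quasi-circle Chain):} An edge $v\to w$ of $M$ is \emph{nested} if $\Pa(w)\subseteq\Fa(v)$. A \emph{quasi-circle chain}, or \emph{chain}, is a directed path $x_0\to\dots\to x_r$ in $M$ with $r\ge1$, whose edges are nested and whose first edge is covered.

In a chain, each parent of $x_i$ other than $x_{i-1}$ forms a triangle with $x_{i-1}$ and $x_i$, which explains the name. We allow the case in which there is no such parent. A nested edge into $w$ comes from a parent adjacent to all other parents of $w$.

\textbf{Definition (Exposed Node):} A node $u$ is \emph{chained} if it is the last node of a chain. It is \emph{enclosed} if $\Fa(u)\subseteq\Fa(v)$ for the first node $v$ of some chain, that is, for the tail of some covered edge. Here $u=v$ is allowed. A node is \emph{exposed} if it is chained or enclosed.

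\subsection{The Structure of Learned Graphs}

The first lemma adapts a standard argument for greedy search \cite{chick,cm} to hard constraints.

\begin{lemma}[The core is a minimal I-map]
\label{lem:core}
A DAG $G_1\supseteq P$ with topological order $<$ is a learned graph if and only if $G_1=(G_0)_<\cup P$. Its core is then $(G_0)_<$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Fix a node $v$ with predecessor set $U$. Let $B$ be its parent set in $(G_0)_<$, and $Z$ its parent set in $G_1$. If $Z\supseteq B$ and $u\in Z$, then
\begin{equation}
\label{eq:del}
v\ind u\mid Z\setminus\{u\}\quad\Longleftrightarrow\quad u\notin B .
\end{equation}
Indeed, if $u\notin B$, the independence follows from F1 and decomposition. Conversely, contraction with $v\ind U\setminus Z\mid Z$ shows that $Z\setminus\{u\}$ separates $v$ from the rest of $U$, so it contains $B$.

Suppose that $G_1$ is learned. No edge from $U\setminus Z$ to $v$ raises the score, so $v\ind u\mid Z$ for each $u\in U\setminus Z$. Composition and F1 give $Z\supseteq B$. By \eqref{eq:del}, the edges into $v$ whose deletion raises the score are those from $Z\setminus B$. They must be priors, and they are exactly the idle priors into $v$.

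Now suppose that $G_1=(G_0)_<\cup P$. This is an I-map, so each node is independent of its other non-descendants given its parents. Hence no addition raises the score. By \eqref{eq:del}, no deletion outside $P$ does.
\end{proof}

Fix a topological order $<$ of $G_1$, and identify $V$ with $\{1,\dots,n\}$ in this order. Write $[t]=\{1,\dots,t\}$.

\textbf{Definition (Explanation):} A DAG $G$ on $V$ is an \emph{explanation} of $M$ if $G_<=M$, that is, if $M$ is a minimal I-map of $G$.

By Lemma~\ref{lem:core}, the explanations are precisely the true graphs under which $G_1$ is a learned graph with the same idle priors. Both $G_0$ and $M$ are explanations.

To relate any DAG $G$ to $G_<$, let $A_t=\An^G([t])$, and let $\Gamma_t$ be the moral graph of $A_t$. A \emph{pocket at time $t$} is a connected component of $\Gamma_t-[t]$. Its \emph{boundary} is the set of nodes of $[t]$ adjacent to it in $\Gamma_t$. There are no pockets at times $0$ and $n$. A pocket is \emph{unchanged} from one time to the next if it keeps both its nodes and its boundary.

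A node $v$ is \emph{late} if $v\in A_{v-1}$, that is, if it is an ancestor in $G$ of an earlier node. It is \emph{early} if it is not late and has a later parent in $G$. Otherwise it is \emph{regular}.

\begin{lemma}[Parent sets are boundaries of pockets]
\label{lem:pocket}
Let $H=G_<$. From time $v-1$ to time $v$, the pockets change only as follows.
\begin{enumerate}
\item[(a)] If $v$ is regular, then $\Pa^H(v)=\Pa^G(v)$ and nothing changes.
\item[(b)] If $v$ is late, the pocket containing $v$ has boundary $\Pa^H(v)$. It is replaced by zero or more pockets, each with a boundary $W$ such that $v\in W\subseteq\Fa^H(v)$.
\item[(c)] If $v$ is early, one new pocket appears, with boundary $\Fa^H(v)$. It may absorb old pockets, whose boundaries are then contained in $\Pa^H(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pocket}]
By F2, $\Pa^H(v)$ consists of the nodes of $[v-1]$ adjacent in $\Gamma_v$ to the component of $v$ in $\Gamma_v-[v-1]$.

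If $v$ is late, then $\Gamma_v=\Gamma_{v-1}$, and this component is the pocket $C$ containing $v$. The new pockets are the components of $C-v$. Each is adjacent to $v$, and its other boundary nodes lie in the boundary of $C$. No other pocket is adjacent to $v$. This proves (b).

If $v$ is not late, it has no child in $A_v$. Its neighbors in $\Gamma_v$ are therefore its parents in $G$, which form a clique. If $v$ is regular, then $A_v=A_{v-1}\cup\{v\}$ and all new moral edges lie inside $[v]$. This proves (a).

If $v$ is early, its later parents lie in one pocket $C$ at time $v$, and its earlier parents lie on the boundary of $C$. The component of $v$ is $C\cup\{v\}$, so the boundary of $C$ is $\Fa^H(v)$. Each node of $A_v\setminus A_{v-1}$ other than $v$ has a directed path to $v$. The path avoids the ancestral set $A_{v-1}$, so the node lies in $C$. Thus every new family meets $C$, and no other pocket at time $v$ has a new node or is incident to a new edge. An old pocket that meets $C$ is contained in $C$, and its old boundary is part of the boundary of $C$. This proves (c).
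\end{proof}

\subsection{Prior Errors Lead to Quasi-circle Chains}

\begin{theorem}[Errors occur only at exposed nodes]
\label{thm:nec}
Let $G$ be any explanation of $M$.
\begin{enumerate}
\item[(a)] Every late node is chained. In particular, every order-reversed prior points to a chained node.
\item[(b)] If $u$ is not exposed, then $\Pa^G(u)=\Pa(u)$. In particular, every erroneous prior is idle or points to an exposed node.
\end{enumerate}
The statement about priors in (a) remains true if $G_0$ has additional hidden nodes.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
(a) We use induction along the order. Let $u$ be late. The pocket containing $u$ at time $u-1$ has boundary $\Pa(u)$. It appeared at some time $v<u$ and has been unchanged since. If $v$ is early, then $\Pa(u)=\Fa(v)$, so $v\to u$ is covered and is a chain. If $v$ is late, then $v\in\Pa(u)\subseteq\Fa(v)$, so the nested edge $v\to u$ extends a chain ending at $v$. If a prior $(y,x)$ is order-reversed, then $y<x$, and so $x$ is late for $G_0$.

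(b) By (a) and Lemma~\ref{lem:pocket}(a), it suffices to show that an early node $u$ is enclosed. Put $v_0=u$. The pocket that appears at an early node $v_j$ has boundary $\Fa(v_j)$, and it must eventually change. If the first change is at an early node, call that node $v_{j+1}$; then $\Fa(v_j)\subseteq\Pa(v_{j+1})$. Since $V$ is finite, we reach some $v_k$ whose pocket first changes at a late node $w$. Then $\Pa(w)=\Fa(v_k)\supseteq\Fa(u)$, so $u$ is enclosed.

If there are hidden nodes, place them after all observed nodes. The proof of Lemma~\ref{lem:core} uses only independencies among observed nodes. It shows that the core is the subgraph of $(G_0)_<$ induced on them. Apply (a) to the whole of $(G_0)_<$. A chain ending at an observed node involves only earlier nodes and their parents, so it is a chain of the core.
\end{proof}

Part (b) applies to all edges into $u$, whether they came from the priors or from the search. It also excludes missing parents.

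\subsection{Every Exposed Node Can Carry an Error}

We now show that neither part of Theorem~\ref{thm:nec} can be improved, for any core and any node.

\begin{theorem}[All edges into an exposed node can be wrong]
\label{thm:suf}
Let $M$ be any DAG and $u$ a node.
\begin{enumerate}
\item[(a)] If $u$ is chained, there is an explanation in which $u$ has no parents and is a parent of some node of $\Pa(u)$.
\item[(b)] If $u$ is enclosed, there is an explanation in which $u$ has a later parent and is adjacent to no node of $\Pa(u)$.
\end{enumerate}
In (b), and in (a) when $|\Pa(u)|\ge2$, the explanation can be chosen so that no equivalent DAG contains any edge of $M$ into $u$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:suf}]
(a) Let $x_0\to\dots\to x_r=u$ be a chain. Put $W_i=\Pa(x_i)$ for $1\le i\le r$, and $W_{r+1}=\{u\}$. Then $W_1=\Fa(x_0)$, and
\begin{equation}
\label{eq:win}
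x_i\in W_{i+1}\subseteq W_i\cup\{x_i\}\qquad(1\le i\le r).
\end{equation}

\emph{Construction.} We define nodes $c_i\in W_i$, called \emph{carriers}, starting with $c_1=x_0$. For $i=1,\dots,r$ we assign one family $F_i$ of a new graph $G$.
\begin{itemize}
\item If $c_i\in W_{i+1}$, put $c_{i+1}=c_i$, and give $x_i$ the family $F_i=\Fa(x_i)\setminus\{c_i\}$.
\item Otherwise put $c_{i+1}=x_i$, and give $c_i$ the family $F_i=\Fa(x_i)$.
\end{itemize}
Step $r$ is of the second kind, so $c_{r+1}=u$. Each chain node except $u$ receives exactly one family. Give $u$ no parents, and let the nodes outside the chain keep their parents from $M$.

\emph{Acyclicity.} By \eqref{eq:win}, a node that leaves the sets $W_i$ never returns. So $c_i$ is the only carrier in $W_i$. The parents of a non-carrier chain node thus lie in $\Pa(x_0)$ or are earlier non-carriers of the chain. The parents of a carrier lie in $\Pa(x_0)$, are non-carriers of the chain, or are the carrier that replaces it. We obtain a topological order of $G$ by listing the nodes before $x_0$, then the non-carriers of the chain in increasing order, then the carriers in decreasing order, and then all remaining nodes in increasing order.

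\emph{Ancestors.} The carriers form a directed path from $u$ to $x_0$. A non-carrier $x_i$ has $i<r$ and lies in $F_{i+1}$, so it is a parent of $x_{i+1}$ or of a carrier. Hence all chain nodes are in $\An^G(x_0)$. It follows that $A_t=[t]$ for $t<x_0$, and $A_t=[t]\cup\{x_1,\dots,x_r\}$ for $t\ge x_0$. So $x_0$ is early, $x_1,\dots,x_r$ are late, and all other nodes are regular.

\emph{Boundaries.} For $j\le r$, every node of $W_j$ lies in some $F_l$ with $l\ge j$. For $c_j$ this is the step at which it is replaced, and for the other nodes $l=j$ works. Also $x_l\in F_l$. Now let $x_{i-1}\le t<x_i$. The families of nodes in $A_t$ that meet $\{x_i,\dots,x_r\}$ are $F_i,\dots,F_r$ and $\{u\}$. For $i\le j<r$, the node $x_j\in W_{j+1}$ shares one of them with a later chain node. So $\{x_i,\dots,x_r\}$ is a single pocket. Its boundary contains $W_i$, and by \eqref{eq:win} it contains nothing else.

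Lemma~\ref{lem:pocket} now gives $G_<=M$. In $G$, the only neighbor of $u$ in $\Pa(u)$ is its child $c_r$. Any other $z\in\Pa(u)$ gives a v-structure $z\to c_r\leftarrow u$. The last claim follows, since equivalent DAGs have the same skeleton and v-structures \cite{vp}.

(b) Let $v\to w$ be covered with $\Fa(u)\subseteq\Fa(v)$, so that $u\le v<w$. Define $G$ by
\[
\Pa^G(w)=\Pa(u),\qquad \Pa^G(u)=\{w\},
\]
and, if $v\ne u$, by $\Pa^G(v)=\Pa(v)\cup\{w\}$. Keep all other parent sets. Moving $w$ to just before $u$ gives a topological order of $G$. The node $w$ is late, $u$ and $v$ are early, and the rest are regular. The only pocket is $\{w\}$. Its boundary is $\Fa(u)$ for $u\le t<v$, and $\Fa(u)\cup\Fa(v)=\Pa(w)$ for $v\le t<w$. By Lemma~\ref{lem:pocket}, $G_<=M$. The node $u$ is adjacent to no node of $\Pa(u)$ in $G$, and hence in any equivalent DAG.
\end{proof}

Theorems~\ref{thm:nec} and~\ref{thm:suf} give two equivalences. A node has the same parents in all explanations if and only if it is not exposed. A node causes an earlier node in some explanation if and only if it is chained. When an exposed node has at least two parents in $M$, the doubt about them goes beyond Markov equivalence.

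\subsection{Spurious Edges Lead to Quasi-circles of Length 3}

For reversed indirect priors, the focus of \cite{chen} on triangles is supported by a heuristic about random orientations. We give a deterministic statement for all prior sets. Call an edge of $M$ \emph{spurious} if its ends are not adjacent in $G_0$.

\begin{theorem}[Each spurious edge costs a triangle]
\label{thm:count}
Let the core $M$ of a learned graph have $s$ spurious edges.
\begin{enumerate}
\item[(a)] Every spurious edge lies on a triangle of $M$ whose sink is chained. The chain can be chosen with each of its edges on a triangle.
\item[(b)] $\tau(M)\ge\tau(G_0)+s$, and equality occurs for every value of $s$.
\item[(c)] The cores of all learned graphs for $P$ have more triangles than $G_0$ if and only if $G'\cup P$ has a directed cycle for every DAG $G'$ equivalent to $G_0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
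(a) Let $z\to u$ be spurious, and use the pockets of $G_0$. The node $u$ is not regular.

Suppose first that some pocket at time $u$ has both $z$ and $u$ on its boundary. Absorption preserves this property, and no pocket remains at time $n$. So some late node $w$ lies in such a pocket at time $w-1$. Then $z,u\in\Pa(w)$, which gives a triangle with sink $w$.

Otherwise $u$ is late, by Lemma~\ref{lem:pocket}(c). Let $C$ be its pocket at time $u-1$. The node $z$ is adjacent to $C$ but to no component of $C-u$, so it is adjacent to $u$ in $\Gamma_u$. As the edge is spurious, $z$ and $u$ have a common true child $c\in A_u$. We have $c<u$, since otherwise the pocket of $c$ would have $z$ and $u$ on its boundary. By O, $\{z,c,u\}$ is a triangle of $M$ with sink $u$.

In both cases the sink is late, hence chained. In a shortest chain ending there, only the first edge is covered. Therefore $|\Pa(x_1)|\ge\dots\ge|\Pa(x_r)|\ge2$, and each edge of the chain lies on a triangle.

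(b) We prove the bound for all minimal I-maps $M$ of $G_0$ by induction on $s$. The step uses the covered-edge move of Solus, Wang and Uhler \cite{solus}. If $s=0$, the skeletons agree by O. If $s>0$, the sequence in F3 from $G_0$ to $M$ contains an addition. The DAG just after the last addition is a non-minimal I-map, and it is reached from $M$ by covered reversals. Along these reversals, some minimal I-map $D$ becomes a non-minimal one $D'$ by reversal of a covered edge $a\to b$. Both have the skeleton of $M$.

Choose a topological order of $D$ in which $b$ immediately follows $a$, and let $U$ be the predecessors of $a$. Swapping $a$ and $b$ gives a topological order of $D'$. Its minimal I-map $D''$ is $D'$ with $k\ge1$ edges deleted. The other nodes keep their predecessor sets, and the pair $a,b$ is tested given $U$ in both orders. So each deleted edge is $z\to a$ or $z\to b$ for some $z\in\Pa^D(a)$. If both were deleted for one $z$, then
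\[
z\ind b\mid U\setminus\{z\},\qquad z\ind a\mid (U\setminus\{z\})\cup\{b\}.
\]
Contraction and decomposition would give $z\ind a\mid U\setminus\{z\}$, although $z\to a$ is in $D$. Hence the deletions destroy $k$ distinct triangles $\{z,a,b\}$. As $D''$ has $s-k$ spurious edges,
\[
\tau(M)\ge\tau(D'')+k\ge\tau(G_0)+s .
\]

For equality, let $G_0$ have the edges $x\to y$ and $z_i\to x$ for $1\le i\le s$. Take the prior $(y,x)$ and the order $z_1,\dots,z_s,y,x$. The spurious edges are $z_i\to y$, and the triangles are $\{z_i,y,x\}$.

(c) Suppose that $G'$ is equivalent to $G_0$ and $G'\cup P$ is acyclic. A topological order of $G'\cup P$ satisfies $(G_0)_<=G'$. By Lemma~\ref{lem:core}, $G'\cup P$ is a learned graph whose core has $\tau(G_0)$ triangles. Conversely, if a core has $\tau(M)\le\tau(G_0)$, then $s=0$ by (b). The sequence in F3 then has no additions. So $M$ is equivalent to $G_0$, and $M\cup P=G_1$ is acyclic.
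\end{proof}

For a single prior $(y,x)$, part (c) says that new triangles in the core are unavoidable exactly when $x$ is an ancestor of $y$ throughout the true equivalence class. We next return to the two lemmas of \cite{chen}.

\begin{corollary}[Quasi-circles through the prior itself]
\label{cor:chen}
Let $e=(y,x)\in P$ be erroneous.
\begin{enumerate}
\item[(a)] If $e$ is not idle, then it lies on a triangle of $M$, unless both $\Pa^{G_0}(y)=\{x\}$ and $\Pa(x)=\{y\}$.
\item[(b)] If $e$ is reversed indirect, then it lies on a quasi-circle of $G_1$, which can be taken of length 3 if $e$ is not idle.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:chen}]
(a) If $e$ is not reversed direct, it is spurious and Theorem~\ref{thm:count}(a) applies. Let it be reversed direct. Then $x$ is chained, so one of its parents in $M$ is adjacent to all the others. If $\Pa(x)\ne\{y\}$, this puts $e$ on a triangle. If $y$ has a true parent $z\ne x$, then $x\to y\leftarrow z$ is d-connecting given the other predecessors of $\max(x,z)$, which include $y$. So $\{x,y,z\}$ is a triangle of $M$.

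(b) If $e$ is not idle, use (a). Let $e$ be idle. The nodes $x$ and $y$ are dependent, so the I-map $M$ joins them by a collider-free path. It consists of directed paths from some node $c$ to $y$ and to $x$, and $c\ne x$ because $y<x$. Appending $e$ to the first path gives a quasi-circle.
\end{proof}

By O, a prior on a true adjacency is never idle. Each hypothesis of \cite[Lemma 1]{chen} therefore excludes the exception in (a), while (a) needs no correctly learned parent and covers all four types of error. Part (b) strengthens \cite[Lemma 2]{chen}, in which the quasi-circle may avoid the prior.

\subsection{Recognizing Order-Reversed Priors Is Hard}

The nodes that can receive an order-reversed prior are the chained ones. One might hope to refine this and say which of the edges into such a node can be order-reversed. Unless $\mathrm{P}=\mathrm{NP}$, no pattern that is checkable in polynomial time does so.

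\begin{theorem}[The type of an error is hard to recognize]
\label{thm:np}
Given a DAG $M$ and one of its edges $y\to x$, it is NP-complete to decide whether $x$ is an ancestor of $y$ in some explanation of $M$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
The problem is in NP, since F2 computes $G_<$ in polynomial time. We reduce from \textsc{Independent Set} \cite{gj}. An instance is a graph on $\{1,\dots,N\}$ with edges $\varepsilon_1,\dots,\varepsilon_m$, and a target size $K\ge1$.

\emph{Construction.} The nodes of $M$ are listed in order.
\begin{enumerate}
\item First come the sources $z,z',d_1,\dots,d_K,f_1,\dots,f_N$, and one private source for each helper in item 3. Next is $d_{K+1}$, with parents $z$ and $z'$.
\item Next are $b_0,\dots,b_N,q_0$, with
\begin{align*}
\Pa(b_0)&=\{z,d_1,\dots,d_K\},\\
\Pa(b_k)&=\Fa(b_{k-1})\cup\{f_k\}\quad(1\le k\le N),\\
\Pa(q_0)&=\Fa(b_N).
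\end{align*}
Put $R=\{b_k,f_k:1\le k\le N\}$, $U=R\cup\{d_1,\dots,d_K\}$ and $L_0=\{q_0\}$.
\item Next are the layers $L_i=\{\ell_{i,k}:k\in\varepsilon_i\}$ for $1\le i\le m$, and $L_{m+1}=\{y_0\}$. Each node $\ell$ in them is immediately preceded by a \emph{helper} $\hat\ell$, and $\Pa(\ell)=\Fa(\hat\ell)$. The parents of $\hat\ell$ are its private source, the previous layer, and either $U\setminus\{b_k\}$ if $\ell=\ell_{i,k}$, or $U$ if $\ell=y_0$.
\item Last are $g,y_1,\dots,y_{K+1}$, with
\begin{align*}
\Pa(g)&=U\cup\{d_{K+1},y_0\},\\
\Pa(y_j)&=R\cup\{g,y_{j-1},d_j,\dots,d_{K+1}\}.
\end{align*}
\end{enumerate}
The edge in question is $d_{K+1}\to y_{K+1}$. Informally, reversing its order will require $K$ of the nodes $b_k$ to be children of the nodes $y_j$, while each layer $L_i$ forbids this for one end of $\varepsilon_i$.

\emph{From an explanation to an independent set.} Each of $d_{K+1}$, $b_0,\dots,b_N$, $g$ and the helpers has at least two parents, one of which is adjacent to none of the others. No nested edge enters these nodes. So all chained nodes lie in the sets
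\begin{equation}
\label{eq:layers}
L_0,\ L_1,\ \dots,\ L_{m+1},\ \{y_1\},\ \dots,\ \{y_{K+1}\}.
\end{equation}
The families of $z'$ and $d_{K+1}$ contain $z'$, whose only child $d_{K+1}$ is not the head of a covered edge. Hence $z'$ and $d_{K+1}$ are not exposed. By Theorem~\ref{thm:nec}, they have the same parents in every explanation.

Let $G$ be an explanation with $y_{K+1}\in\An^G(d_{K+1})$. Then $G$ has a directed path $Q$ from $y_{K+1}$ to $z$. Since $z$ is the first node, its proper ancestors are late, and so lie in the sets \eqref{eq:layers}. Edges of $M$ among these sets join only consecutive sets, and $z$ is adjacent only to $L_0$ among them. By O, $Q$ begins with $y_{K+1}\to\dots\to y_0$ and meets every $L_i$.

From time $g$ on we have $A_t=V$. Just before $y_j$, for $j\ge1$, the only pocket is $\{y_j,\dots,y_{K+1}\}$, and its boundary is $\Pa(y_j)$. The node $d_j$ is on this boundary and, if $j\le K$, is not on the next one. So some family $\Fa^G(h_j)$ contains $d_j$ and has $y_j$ as its last node. The nodes $h_1,\dots,h_{K+1}$ are therefore distinct, and $h_j\in\Fa(y_j)$.

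We have $h_j\notin\{y_{j-1},y_j\}$, since $d_j$ is not an ancestor of $z$. Thus $h_j$ is a child of $y_j$ in $G$ and is not on $Q$. It is not $d_{K+1}$, whose parents are fixed. It is not a source of $M$, because O applied to $z\leftarrow\dots\leftarrow y_j\to h_j$ would make two sources adjacent. Hence $h_j\in\{b_1,\dots,b_N,g\}$, and the set
\[
I=\{k: b_k=h_j\text{ for some }j\}
\]
has at least $K$ elements.

For $1\le i\le m$, let $\ell_{i,k}$ be the first node of $Q$ in $L_i$. If $b_k=h_j$, the path $\ell_{i,k}\leftarrow\dots\leftarrow y_j\to b_k$ has all its interior nodes later than both ends. By O, $b_k$ would be a parent of $\ell_{i,k}$ in $M$, which it is not. So each $\varepsilon_i$ has an end outside $I$, and $I$ is independent.

\emph{From an independent set to an explanation.} Let $I=\{k_1,\dots,k_K\}$ be independent. For $1\le i\le m$ choose $q_i=\ell_{i,k}$ with $k\notin I$, and put $q_{m+1}=y_0$. Let $G$ contain the path
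\[
Q:\ y_{K+1}\to\dots\to y_0\to q_m\to\dots\to q_0\to z,
\]
and no other edge into a node of $Q$. Put
\begin{align*}
\Pa^G(b_0)&=\{q_0,d_1,\dots,d_K\},\\
\Pa^G(b_k)&=\{q_0,f_k\} &&(k\ge1,\ k\notin I),\\
\Pa^G(b_{k_j})&=\{y_j,d_j,f_{k_j}\} &&(1\le j\le K),\\
\Pa^G(\hat q_i)&=\Pa(\hat q_i)\cup\{q_i\} &&(1\le i\le m+1),\\
\Pa^G(g)&=R\cup\{d_{K+1},y_{K+1}\}.
\end{align*}
Keep all other parent sets. The parents of a node outside $Q$ are earlier or lie on $Q$. So $G$ is acyclic, and $A_t=[t]\cup Q$ for $t\ge1$. The nodes of $Q$ other than $z$ are late. The node $z$ and the nodes whose parent sets are displayed are early, and the rest are regular.

For $1\le t<n$, the nodes of $Q$ later than $t$ form the only pocket. Let $J=\{b_{k_j},f_{k_j},d_j:1\le j\le K\}$. The boundary of the pocket evolves as follows.
\begin{itemize}
\item It is $\{z\}$ at time $z$, and $\Fa(b_0)$ at time $b_0$. At time $b_k$ it gains $b_k$ and $f_k$, and so becomes $\Fa(b_k)$. Just before $q_0$ it equals $\Pa(q_0)$.
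\item At time $q_i$, for $0\le i\le m+1$, it becomes $J\cup\{q_i\}$. For $i\le m$ this lies in $\Pa(\hat q_{i+1})$, by the choice of $q_{i+1}$. At time $\hat q_{i+1}$ it therefore becomes $\Fa(\hat q_{i+1})=\Pa(q_{i+1})$.
\item At time $g$ it becomes $\Fa(g)=\Pa(y_1)$. At time $y_j$, for $1\le j\le K$, it gains $y_j$ and loses $y_{j-1}$ and $d_j$, and so becomes $\Pa(y_{j+1})$.
\end{itemize}
By Lemma~\ref{lem:pocket}, $G_<=M$. Finally, $Q$ followed by $z\to d_{K+1}$ makes $y_{K+1}$ an ancestor of $d_{K+1}$.
\end{proof}

\section{Chain-Based Prior Certification}
\label{sec:alg}

Theorems~\ref{thm:nec} and~\ref{thm:suf} give a post-hoc check that needs no second run of the learner. It is shown in Alg.~\ref{alg:cert}.

\begin{algorithm}[h]
\footnotesize
\caption{Prior Certification}
\label{alg:cert}
\KwIn{Learned graph $G_1$; prior set $P$.}
\KwOut{A label for each prior.}
Label the idle priors \emph{erroneous}, and delete them to obtain $M$\;
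\For{each edge $v\to w$ of $M$, in topological order of $w$}{
  \uIf{$\Pa(w)=\Fa(v)$}{
    mark $w$ as chained\;
    mark each $u\in\Fa(v)$ with $\Fa(u)\subseteq\Fa(v)$ as enclosed\;}
  \ElseIf{$\Pa(w)\subseteq\Fa(v)$ and $v$ is chained}{
    mark $w$ as chained\;}
}
Label each remaining prior \emph{undetermined} if it points to a marked node, and \emph{correct} otherwise\;
\end{algorithm}

\begin{corollary}[The certificate is sound and complete]
\label{cor:alg}
Alg.~\ref{alg:cert} labels a prior correct if and only if it is an edge of every explanation, and erroneous if and only if it is an edge of none. It uses $|P|$ score comparisons and $O(n(\Delta+1)^2)$ adjacency look-ups, where $\Delta$ is the largest in-degree of $G_1$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:alg}]
The ends of an idle prior are not adjacent in $M$, so by O they are adjacent in no explanation. Any other prior is an edge of the explanation $M$. By Theorems~\ref{thm:nec} and~\ref{thm:suf}, it is an edge of all explanations exactly when its head is not exposed. Each of the at most $n\Delta$ edges needs one comparison of parent sets. At most one covered edge enters each node, and it needs at most $\Delta$ further comparisons.
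\end{proof}

Completeness refers to the information in $G_1$, $P$ and the signs of the score changes under single additions and deletions. A method that runs further tests, or that knows $G_1$ to be a global optimum, may decide more.

One such method is the backward phase of GES, which leads from any I-map to the true equivalence class \cite{chick}. Our results limit its work when it starts from $M$. Every DAG $D$ that it visits is an I-map of $G_0$ and has $M$ as an I-map. By F1, $M=(G_0)_<\subseteq D_<\subseteq M$, so $D$ is an explanation. The parents of all unexposed nodes can therefore be frozen throughout the repair. The repair deletes $s\le\tau(M)$ edges. If no covered edge of $M$ lies on a triangle, Theorem~\ref{thm:count}(a) gives $s=0$, and $M$ is already equivalent to $G_0$.

\section{Examples}
\label{sec:ex}

The results of this paper are theoretical, and we report no experiments. This section gives four small cases that can be checked by hand.

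\subsection{Comparison with the Triangle Test}

\textbf{A Missed Error.} Let $G_0$ consist of $a\to w\leftarrow b$ and $w\to x\to y$, and take the prior $(y,x)$. The order $y,x,w,a,b$ gives the learned graph with edges $y\to x\to w\to a\to b$ and $w\to b$. All four true edges are reversed. The prior lies on no quasi-circle, so the test of \cite{chen} accepts it. Alg.~\ref{alg:cert} does not certify it, because $y\to x$ is covered. This also shows that the exception in Corollary~\ref{cor:chen}(a) is needed.

\textbf{A False Alarm.} Let $G_1=G_0$ have the edges $z\to y$, $z\to x$, $y\to x$ and $w\to x$. The correct prior $(y,x)$ lies on a triangle, so the test of \cite{chen} suspects it. No nested edge enters $x$, and $x$ has no child. Hence $x$ is not exposed, and Alg.~\ref{alg:cert} certifies the prior.

\subsection{Compelled Edges and Irrelevant Priors}

\textbf{A False V-structure.} Let $M$ have sources $a,b,c$, with $\Pa(u)=\{a,b\}$, $\Pa(v)=\{a,b,c,u\}$ and $\Pa(w)=\Fa(v)$. The edges $a\to u\leftarrow b$ belong to every DAG equivalent to $M$, and no edge at $u$ is covered. Yet $u$ is enclosed, and by Theorem~\ref{thm:suf}(b) both edges can be spurious. Reading the compelled edges of $M$ is thus not a sound certificate.

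\textbf{Two Irrelevant Priors.} Let $G_0$ consist of $a\to x\leftarrow b$ and an isolated node $q$. The priors $(x,q)$ and $(q,a)$ are both irrelevant, and each alone admits a learned graph with core $G_0$. Together they close a cycle with $G_0$, which is alone in its equivalence class. By Theorem~\ref{thm:count}(c), every core then contains a triangle. The harm done by a prior set cannot be judged one prior at a time.

\subsection{Future Work}

The reduction in Theorem~\ref{thm:np} uses large in-degrees and a reversed indirect prior. We leave open the complexity for bounded in-degree, and that of deciding whether a given prior can be reversed direct. With hidden variables we have proved only the statement in Theorem~\ref{thm:nec}(a), and a complete certificate in that setting remains to be found. It would also be useful to know how the labels degrade when a finite sample violates local consistency for a few edges.

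\section{Conclusions}
\label{sec:con}

This paper turns the link between prior errors and quasi-circles into an equivalence. A prior supported by the score can be wrong exactly when it points to an exposed node, and exposed nodes are read from the quasi-circle chains of the core in polynomial time. The triangles of the core bound its number of spurious edges sharply. The finer question of whether a given prior can be order-reversed is NP-complete.

\end{document}
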